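# Stationary Community-Size Distributions of the LECS Prior for Any Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faust, Amini, and Porter introduced the layerwise-exchangeable count-splitting (LECS) prior to keep the community sizes of a temporal network from concentrating over time. They found its limiting size distribution for two communities, after replacing its random retention probability by a constant. We remove both restrictions. For $n$ nodes, any number $k$ of communities, and a fixed retention probability, we prove a local limit theorem that holds uniformly over all sizes. For the unmodified prior, we prove that the limiting probability of size $i$ has exact order $n^{-1}((i+1)/n)^{\beta_k}$ when $i/n$ is bounded away from $1$. The exponent solves an explicit equation. It is negative for $k\le3$ and positive for $k\ge4$. The LECS prior therefore stays delocalized for every $k$, but it loses the flat distribution of its first layer.

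**Key words.** community structure, temporal networks, stationary distributions, heavy tails

## 1. Introduction

Bayesian community detection in a temporal network requires a prior for the evolution of community labels. Many priors update each node by a Markov process [2, 13]. Faust, Amini, and Porter [7] showed numerically that such updates make very small and very large communities unlikely at later times. Their LECS prior instead draws the number of nodes that leave each community from a truncated geometric distribution. Its parameter $p$, the "retention probability", is uniformly random.

The main theorem of [7, Section 4.4] concerns two communities and a fixed $p$. As the number of layers tends to infinity, the probability that a community has $i$ of the $n$ nodes converges to

$$P_i\propto(1-p^{i+1})(1-p^{n-i+1}),\tag{1.1}$$

which is asymptotically flat away from $i=0$ and $i=n$. Faust et al. expected a random $p$ to give still less localization. Formula (1.1) is an instance of the factorized steady states of Evans, Majumdar, and Zia [5, 6]. With three or more communities, or with a uniformly random $p$, the transition rule does not have their product structure. We know of no earlier result about the limiting distribution in these cases.

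We treat both cases. For a fixed $p$, flatness persists for every number of communities. For a uniformly random $p$, it is replaced by a power law, whose exponent we determine.

Our proofs adapt several known methods. For a fixed $p$, we take limits in the basic adjoint relationship, as one does for queueing networks [3, 9]. For a random $p$, we use Lyapunov functions of Lamperti type [11]. Denisov, Korshunov, and Wachtel [4] used such functions to find stationary tails of one-dimensional chains with finite variance. Georgiou et al. [8] used them to find passage-time exponents for jumps with tail index in $(1,2)$. Our jumps have tail index $1$, and a small community resembles the resurrected stable processes of Kim, Song, and Vondraček [10]. The main additional difficulty is that the size of one community is not Markovian for $k\ge3$. We handle it by induction over sets of communities that are small simultaneously. To obtain pointwise bounds, we separate large and small jumps, as is customary for heat kernels [1].

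Sections 2 and 3 give notation and describe the model. In Section 4, we state and prove our results, and in Section 5 we discuss them. Appendices A and B contain the proofs of two lemmas.

## 2. Notation

Fix $k\ge2$ and let $[k]=\{1,\dots,k\}$. A vector of community sizes is a weak composition $x\in\mathbb Z_{\ge0}^k$ of $n$. For $A\subseteq[k]$, let $x_A=\sum_{r\in A}x_r$. We write $\Delta^{k-1}$ for the probability simplex, $\mathbf e_r$ for the unit vectors, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm. Let $H_j=1+\dots+1/j$, and let $\zeta$, $\psi$, and $\gamma$ be the zeta function, the digamma function, and Euler's constant.

The positive constants $c$ and $C$ can change from line to line, but they do not depend on $n$ or on the state. We write $a\asymp b$ if $cb\le a\le Cb$. In all proofs, we may assume that $n$ is large.

## 3. The LECS Prior

Fix a distribution $\varrho$ on $(0,1)$. In one step, each community $r$ independently draws $p\sim\varrho$. It then draws a number $V_r\in\{0,\dots,x_r\}$ of "movers" with probability proportional to $p^{V_r}$, and it divides them among the other $k-1$ communities by a uniformly random weak composition. The LECS prior has $\varrho=\mathrm{Unif}(0,1)$. A point mass gives a fixed retention probability.

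We realize a step as follows. Let $G$ have the distribution

$$q(m)=\mathbb P(G=m)=\int(1-p)p^m\,\varrho(dp),\qquad m\ge0,$$

and let $V(a)=G\bmod(a+1)$. Given $p$, the variable $V(a)$ has the law of $G$ conditioned on $G\le a$. It is thus stochastically increasing in $a$, and it has the required law for a community of size $a$.

Community $r$ draws a copy $G_r$ of $G$ and sets $V_r=G_r\bmod(x_r+1)$. It also draws a $\mathrm{Dir}(1,\dots,1)$ vector on $[k]\setminus\{r\}$ and an IID sequence of destinations from that vector. Its movers use the first $V_r$ destinations, whose counts form a uniform weak composition [7, Proposition 3.1]. Note that $V_r\le G_r$, with equality if $G_r\le x_r$.

The sizes form an irreducible aperiodic Markov chain $X(t)$ with kernel $\mathsf P$. As the layer index tends to infinity, their law converges to a permutation-invariant stationary distribution $\pi$. Let

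$$P_i=\pi(x_1=i),\qquad F(b)=\pi(x_1\le b),\qquad\mathcal L=\mathsf P-I.$$

Unless a state is fixed, expectations are taken with $x\sim\pi$. Therefore, $\mathbb E[\mathcal Lf]=0$ for every $f$.

## 4. Localization of Community-Size Distributions

We consider fixed retention probabilities in Section 4.1 and the unmodified prior in Section 4.2. We compare them in Section 4.3.

### 4.1. Fixed Retention Probability

Let $W$ be the number of nodes that community $1$ would receive if each community $s\ne1$ had $G_s$ movers. The *boundary chain* on $\mathbb Z_{\ge0}$ moves from $y$ to $y-V(y)+W$, with $V(y)$ and $W$ independent.

**Theorem 4.1.** *Let $k\ge2$ and suppose that $\int(1-p)^{-2}\varrho(dp)<\infty$, as holds for every fixed retention probability. The boundary chain has a unique invariant measure $w$ with $w(i)\to1$ as $i\to\infty$. As $n\to\infty$, the law of $x/n$ under $\pi$ converges to $\mathrm{Dir}(1,\dots,1)$. Moreover, uniformly in $0\le i\le n$,*

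$$nP_i=o(1)+\begin{cases}w(i)\,w(n-i),&k=2,\\ w(i)\,(k-1)(1-i/n)^{k-2},&k\ge3.\end{cases}$$

For $k=2$ and a fixed $p$, one checks directly that $w(i)=1-p^{i+1}$, in agreement with (1.1).

*Proof.* The hypothesis says that $\mathbb EG^2<\infty$. Let $\delta(a)=\mathbb E[G-V(a)]$. Because $0<\delta(a)\le\mathbb E[G;G>a]$, we have $a\delta(a)\to0$ and $\sum_a\delta(a)<\infty$.

Let $D$ be the increment of the chain, and let $\xi$ be the increment that results from using $G_r$ in place of each $V_r$. The vector $\xi$ is independent of $x$, has mean zero, and is exchangeable. Let $\sigma^2=\mathbb E\xi_1^2$. We have

$$\mathbb E[D\mid x]=\sum_r\delta(x_r)\,d_r,\qquad d_r=\mathbf e_r-\frac1{k-1}\sum_{s\ne r}\mathbf e_s.$$

The vector $d_r$ is an inward normal to the facet $\{u_r=0\}$ of $\Delta^{k-1}$.

*Step 1: A priori bounds.* Stationarity of $|x|^2$ gives

$$\frac{2n}{k-1}\sum_r\mathbb E\delta(x_r)=\frac{2k}{k-1}\sum_r\mathbb E[x_r\delta(x_r)]+\mathbb E|D|^2\le C.\tag{4.1}$$

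In every state, $D_1\ne0$ with probability at least $c$. Stationarity of the convex function $|x_1-i|$ therefore gives $0\ge cP_i-\sum_r\mathbb E\delta(x_r)$. Hence

$$P_i\le C/n\quad\text{for all }i.\tag{4.2}$$

In particular, each $x_r\to\infty$ in probability, so $\mathbb P(D\ne\xi)\to0$. Equation (4.1) now yields $n\mathbb E\delta(x_r)\to(k-1)\sigma^2/2$.

*Step 2: The limiting equation.* Define $\nu_r^n(B)=n\mathbb E[\delta(x_r);x/n\in B]$. Along a subsequence, the law of $x/n$ converges to some $\mu$ and each $\nu_r^n$ converges to some $\nu_r$. By (4.2), $\mu$ has no mass on the boundary. Because $a\delta(a)\to0$, the measure $\nu_r$ is supported on $\{u_r=0\}$.

By exchangeability, the covariance of $\xi$ is a positive multiple of the identity on $\{\sum_ru_r=0\}$. For a smooth compactly supported $f$, expand $n^2\mathbb E[f((x+D)/n)-f(x/n)]=0$ to second order. Dominated convergence gives

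$$\kappa\int\nabla^2f\,d\mu+\sum_r\int d_r\cdot\nabla f\,d\nu_r=0,\tag{4.3}$$

where $\kappa>0$ and the Laplacian is taken in the hyperplane of the simplex.

*Step 3: The limits are uniform.* By Weyl's lemma, $\mu$ has a harmonic density $h\ge0$ in the interior. Near a point of an open facet, apply (4.3) to functions that are even under reflection in that facet. The even extension of $h$ is then harmonic. Thus $h$ is smooth up to the open facets, where its normal derivative vanishes.

Let $\chi$ be a Lipschitz function that vanishes near the faces of codimension $2$. Green's formula gives $\int\nabla h\cdot\nabla(\chi^2/(1+h))=0$. By the Cauchy–Schwarz inequality,

$$\int\chi^2|\nabla\log(1+h)|^2\le4\int|\nabla\chi|^2.$$

Use the standard logarithmic cutoff, which rises from $0$ to $1$ between distances $\tau^2$ and $\tau$ from those faces. (For $k=2$, take $\chi=1$.) The right side is $O(1/\log(1/\tau))$. Letting $\tau\to0$ shows that $h$ is constant.

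By the divergence theorem, (4.3) also holds if we replace each $\nu_r$ by a suitable multiple $\bar\nu_r$ of the uniform measure on its facet. Taking $f=u_rg$, with $g$ vanishing near the other facets, shows that $\nu_r=\bar\nu_r$ on the open facet. Hence $\nu_r\ge\bar\nu_r$. For $f=|u|^2$, we have $d_r\cdot\nabla f=-2/(k-1)$ on $\{u_r=0\}$, so $\nu_r=\bar\nu_r$. These limits do not depend on the subsequence.

*Step 4: Sizes that tend to infinity.* Let $i=i_n\to\infty$. If $k=2$, suppose also that $n-i\to\infty$.

An irreducible random walk on $\mathbb Z$ whose step $\xi_1$ has mean zero and variance $\sigma^2$ has a potential kernel $a$. It satisfies $\mathbb Ea(y+\xi_1)-a(y)=\mathbb 1\{y=0\}$, and $a(y+1)-a(y)\to\pm\sigma^{-2}$ as $y\to\pm\infty$ [12, Sections 28–29]. Let $\tilde a(y)=a(y)+y/\sigma^2$. By stationarity,

$$P_i=\mathbb E[\tilde a(x_1+\xi_1-i)-\tilde a(x_1+D_1-i)].$$

Let $\Sigma=\sum_rG_r$ and $Y=\sum_r(G_r-V_r)\ge|\xi_1-D_1|$. The bracket differs from $2\sigma^{-2}(\xi_1-D_1)\mathbb 1\{x_1>i\}$ by at most $CY$. On $\{\Sigma\le M,\ |x_1-i|>2M\}$, it differs by at most $\varepsilon_MY$, where $\varepsilon_M\to0$ as $M\to\infty$.

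By (4.1), $n\mathbb EY\le C$. By (4.2),

$$n\mathbb E[Y;\Sigma>M]\le n\sum_r\mathbb E[G_r;\,x_r<G_r,\ \Sigma>M]\le C\,\mathbb E[\Sigma^2;\Sigma>M],$$

which tends to $0$ as $M\to\infty$. On $\{\Sigma\le M\}$, we have $Y\le M\sum_r\mathbb 1\{x_r<M\}$. For each fixed $M$,

$$n\,\pi(x_r<M,\ |x_1-i|\le2M)\to0.\tag{4.4}$$

Indeed, this event is eventually empty if $r=1$ or $k=2$. Otherwise, the left side is at most $\nu_r^n(|u_1-i/n|\le2M/n)/\min_{b<M}\delta(b)$, and $u_1$ has no atoms under $\nu_r$. Combining these estimates gives

$$nP_i=2\sigma^{-2}\big[\nu_2^n(u_1>i/n)-\nu_1^n(u_1>i/n)\big]+o(1).$$

By (4.2), $\nu_r^n(u_r\ge b/n)\le C\sum_{y\ge b}\delta(y)$, so the second term tends to $0$. For $k=2$, the same bound shows that the first term tends to the mass $\sigma^2/2$ of $\nu_2$. For $k\ge3$, we evaluate the first term by Step 3. In both cases,

$$nP_i=(k-1)(1-i/n)^{k-2}+o(1).\tag{4.5}$$

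*Step 5: Bounded sizes.* Because $\log(1+z)\le z-\frac14z^2\mathbb 1\{|z|\le1\}$, the mean increment of $\log(y+1)$ under the boundary chain is at most $\delta(y)/(y+1)-c/(y+1)^2$. This is negative for large $y$, so the boundary chain is recurrent by Foster's criterion. It is also irreducible. Its subinvariant measures are therefore invariant and proportional to each other.

By (4.2), $nP_i/(k-1)$ has subsequential pointwise limits $w(i)$. By (4.5), each such limit satisfies $w(i)\to1$. For $r\ne1$, the proof of (4.4) also applies to fixed $i$. If $x_r\ge M$ for all $r\ne1$, then $x_1$ takes a step of the boundary chain except with probability at most $k\mathbb P(G>M)$. Fatou's lemma thus shows that $w$ is subinvariant, and so $w$ is unique. Together with (4.5), and with $P_i=P_{n-i}$ for $k=2$, this proves the theorem. ∎

### 4.2. Uniformly Random Retention Probability

We now take $\varrho=\mathrm{Unif}(0,1)$. For $-1<\beta<1$, define

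$$\Lambda(\beta)=\sum_{l=1}^\infty\left(\frac{\zeta(l+1)}{l-\beta}-\frac1{l+\beta}\right).$$

This function increases continuously and strictly from $-\infty$ to $\infty$. Let $\beta_k$ be the solution of

$$\Lambda(\beta_k)=H_{k-1}-1.\tag{4.6}$$

Using $\sum_{l\ge1}(\zeta(l+1)-1)=1$, we obtain $\Lambda(-\frac12)\le-2+\frac23<0$ and

$$\tfrac12<\zeta(2)-1<\Lambda(0)<\tfrac12\zeta(2)<\tfrac12+\tfrac13.$$

Therefore, $-\frac12<\beta_2<\beta_3<0<\beta_4<\beta_5<\cdots$ and $\beta_k\to1$. The following approximate values are not used in the proofs.

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\beta_k$ | −0.198 | −0.073 | 0.011 | 0.073 | 0.240 |

**Theorem 4.2.** *For every $k\ge2$ and $\eta\in(0,1)$, there are positive constants $C_k$ and $c_{k,\eta}$ such that the LECS prior satisfies, for all $n\ge1$,*

$$P_i\le\frac{C_k}n\left(\frac{\min(i,n-i)+1}n\right)^{\beta_k}\quad\text{for }0\le i\le n,$$

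$$P_i\ge\frac{c_{k,\eta}}n\left(\frac{i+1}n\right)^{\beta_k}\quad\text{for }0\le i\le(1-\eta)n.$$

The two bounds have the same order for $i\le(1-\eta)n$. For $k=2$, symmetry gives the following counterpart of (1.1) for all $i$:

$$P_i\asymp\frac1n\left(\frac{i+1}n\right)^{\beta_2}\left(\frac{n-i+1}n\right)^{\beta_2}.$$

To prove Theorem 4.2, we first estimate $F$. We have $q(m)=1/((m+1)(m+2))$ and $\mathbb P(G\ge m)=1/(m+1)$. For $0\le m\le a$, summing over a residue class gives

$$q(m)\le\mathbb P(V(a)=m)\le q(m)+\frac2{(a+1)^2}\le\frac3{(m+1)^2}.\tag{4.7}$$

Let $\beta=\beta_k$, $\alpha=1+\beta\in(\frac12,2)$, and $\varepsilon=(1-\beta)/3$. Define

$$\phi(z)=\int_1^zs^{-\alpha}\,ds,\qquad f(y)=\phi(y+1),\qquad\mathcal E_A(x)=(x_A+1)^{-\alpha}\left(1+\log\frac{x_A+1}{1+\min_{r\in A}x_r}\right).$$

The function $f$ is increasing and concave. The next lemma, which we prove in Appendix A, says that $f$ is almost harmonic for one community and has an additional positive drift for a union of communities. The drift that is lost for a set $A$ is bounded by the drift that is gained for larger sets.

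**Lemma 4.3.** *Let $A$ be a nonempty proper subset of $[k]$. On $\{x_A\ge1\}$, there is a function $R_A$ with*

$$cn^{-\alpha}\le R_A\le C\sum_{s\notin A}\mathcal E_{A\cup\{s\}}$$

*such that the following statements hold for some constant $b_0$.*

(a) *If $|A|=1$, then $\mathcal Lf(x_A)=-R_A+O(x_A^{-\alpha-\varepsilon})$.*

(b) *If $|A|\ge2$ and $x_A>b_0$, then $\mathcal Lf(x_A)\ge c\,\mathcal E_A-R_A$.*

**Proposition 4.4.** *We have $F(b)\le C((b+1)/n)^\alpha$ for all $b\ge0$. There is a constant $b_1$ such that $F(b)\ge c(b/n)^\alpha$ for $b_1\le b\le n$.*

*Proof.* Suppose that $x_A\le b$ and $1\le b\le n/(4k^2)$. The largest community has at least $4kb$ nodes, so it lies outside $A$. With probability at least $c/b$, it has at least $2kb$ movers. By symmetry, it then sends at least $2b$ of them into $A$ with probability at least $1/k$. Writing $\vee$ for a maximum, we obtain

$$\mathcal Lf(x_A\vee b)\ge\begin{cases}cb^{-\alpha},&x_A\le b,\\ \mathcal Lf(x_A),&x_A>b.\end{cases}\tag{4.8}$$

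*Step 1: Several small communities.* For $2\le|A|<k$, Lemma 4.3(b) and (4.8) with $b=b_0$ give $\mathbb E\mathcal E_A\le C\sum_{s\notin A}\mathbb E\mathcal E_{A\cup\{s\}}$. Let $T=\mathbb E\log\frac{n+1}{x_1+1}$. Downward induction on $|A|$ yields

$$\mathbb E\mathcal E_A\le C\,\mathbb E\mathcal E_{[k]}\le C(1+T)n^{-\alpha}\quad\text{for }|A|\ge2.$$

*Step 2: The upper bound.* Lemma 4.3(a), inequality (4.8), and Step 1 give

$$b^{-\alpha}F(b)\le C(1+T)n^{-\alpha}+C\,\mathbb E[x_1^{-\alpha-\varepsilon};x_1>b].$$

This also holds trivially for $b>n/(4k^2)$. Let $M=\sup_{b\ge b_2}b^{-\alpha}F(b)$. For $b\ge b_2$, a dyadic decomposition bounds the last term by $CMb^{-\varepsilon}$. This is at most $M/2$ if the constant $b_2$ is large enough. Hence $F(b)\le C(1+T)((b+1)/n)^\alpha$ for all $b\ge0$. It follows that

$$T\le\int_0^\infty\min\{1,C(1+T)e^{-\alpha u}\}\,du\le C+C\log(1+T),$$

so $T\le C$.

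*Step 3: The lower bound.* For an integer $1\le b\le n$, obtain $f_b$ from $f$ by replacing it on $[0,b]$ by its tangent line at $b$. The function $f_b$ is increasing and concave. Let $y=x_1$.

Suppose that $y>2b$. The function $f_b-f$ is nonnegative, decreasing, and supported on $[0,b]$. By (4.7), its mean after one step is at most

$$Cy^{-2}\sum_{z=0}^b(f(b)-f(z))\le Cb^{-\alpha}(b/y)^2.$$

Suppose instead that $y\le2b$. By concavity, the inflows from communities with more than $b$ movers contribute at most $k\,\mathbb E[f_b(G)-f_b(0);G>b]\le Cb^{-\alpha}$ to $\mathcal Lf_b(x_1)$. The rest of the increment of $x_1$ has mean at most

$$\mathbb E\min(G,b)-\mathbb E[G;G\le y]\le C+\log\frac b{y+1},$$

and we bound its contribution using the tangent line at $y$.

Let $\rho(u)=1+\log(1/u)$ for $u\le1$ and $\rho(u)=u^{-\alpha-\varepsilon}$ for $u\ge1$. The two cases and Lemma 4.3(a) give

$$\mathcal Lf_b(x_1)\le-cn^{-\alpha}+Cb^{-\alpha}\rho\big((x_1+1)/b\big).$$

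Thus $\mathbb E\rho((x_1+1)/b)\ge c(b/n)^\alpha$. By Step 2, arguments of $\rho$ outside $[1/K,K]$ contribute at most $C(K^{-\alpha}\log K+K^{-\varepsilon})(b/n)^\alpha$. For a large constant $K$, we conclude that $F(Kb)\ge c(b/n)^\alpha$. ∎

We now pass from $F$ to individual probabilities. The *size* of a step is $\max_rV_r$. For an integer $\lambda\ge1$, write $\mathsf P=\mathsf P_{<\lambda}+\mathsf P_{\ge\lambda}$ according to this size. The kernel $\mathsf P_{\ge\lambda}$ has total mass at most $k/\lambda$. Let $\mathcal S_t$ be the event that the first $t$ steps have size less than $\lambda$. A *line* is a maximal set of states with the same $x_2,\dots,x_{k-1}$. Let $\underline x=\min(x_1,x_k)$. We prove the following lemma in Appendix B.

**Lemma 4.5.**

(a) *If $\lambda\le n/(2k)$, then $\mathbb P_x(\mathcal S_t,\ \max_{s\le t}\|X(s)-x\|\ge u)\le Ce^{-c(t+u)/\lambda}$ for all $x$ and all $t,u\ge0$.*

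(b) *For all $x$, we have $\sum_{\text{lines }L}\max_{y\in L}\mathsf P_{\ge\lambda}(x,y)\le C\lambda^{-2}$.*

(c) *For every line $L$ and every $i$,*

$$\sum_{y\in L}\sum_{t\ge0}\mathbb P_y\Big(\mathcal S_t,\ \min_{s\le t}\underline X(s)\ge3\lambda,\ X_1(t)=i\Big)\le4\lambda.$$

*Proof of Theorem 4.2.* **Upper bound.** Let $h=\min(i,n-i)$ and $K=3(2k+1)$. Proposition 4.4 and the inequality $\alpha<2$ imply that, for $b\ge1$,

$$\pi(\underline x\le b)\le C(b/n)^\alpha,\qquad\mathbb E[(b+\underline x)^{-2}]\le Cb^{-2}(b/n)^\alpha.\tag{4.9}$$

Because $P_i\le\pi(\underline x\le h)$, we may assume that $h\ge2kK$. Let $\lambda_*$ be the largest power of $2$ with $K\lambda_*\le h/(2k)$. By symmetry, $P_i\le k\,\pi(\mathcal T)$, where $\mathcal T=\{x_1=i,\ x_k\ge(n-i)/k\}$. On $\mathcal T$, we have $h/k\le\underline x\le h$.

Consider the stationary chain with times in $\mathbb Z$. For $\lambda\le\lambda_*$, let $\tau_\lambda(t)\le t$ be the most recent arrival time of a step of size at least $\lambda$, and let

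$$U_\lambda(t)=\max_{\tau_\lambda(t)\le s\le t}\|X(s)-X(t)\|.$$

We omit the argument when $t=0$.

*Step 1: Displacement since the last large step.* For $\underline x>2b\ge2$, inequality (4.7) gives $\mathsf P(x,\{\underline y\le b\})\le Cb/\underline x^2$. With (4.9), this yields $\lambda\,(\pi\mathsf P_{\ge\lambda})(\underline y\le b)\le C(b/n)^\alpha$ for $b\ge\lambda$.

Suppose that $U_\lambda\ge u$ and $\underline X(0)\le3h$. Between times $\tau_\lambda$ and $0$, the chain then reaches a distance of at least $\max(u/2,\underline y-3h)$ from $y=X(\tau_\lambda)$. Summing Lemma 4.5(a) over $\tau_\lambda$ and $y$ gives

$$\mathbb P(U_\lambda\ge u,\ \underline X(0)\le3h)\le C\lambda e^{-cu/\lambda}\sum_y(\pi\mathsf P_{\ge\lambda})(y)\,e^{-c(\underline y-3h)_+/h}\le Ce^{-cu/\lambda}(h/n)^\alpha.\tag{4.10}$$

*Step 2: Summation over scales.* Let $u_\lambda=K\sqrt{\lambda\lambda_*}$. Because $U_1=0$, one of the following holds:

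1. $U_{\lambda_*}\le u_{\lambda_*}$;
2. $U_\lambda\le u_\lambda$ and $U_{2\lambda}>u_{2\lambda}$ for some power of two $\lambda<\lambda_*$.

If $X(0)\in\mathcal T$ and $U_\lambda\le u_\lambda$, then $3\lambda\le h/(2k)\le\underline X(s)\le2h$ for $\tau_\lambda\le s\le0$. Lemma 4.5(c) therefore applies to this part of the path.

In case 1, let $x=X(\tau_{\lambda_*}-1)$. If $\underline x>4h$, the next step has size at least $\underline x/2$. By Lemma 4.5(b,c) and (4.9), case 1 contributes at most

$$C\lambda_*\,\mathbb E[(h+\underline x)^{-2}]\le Ch^{-1}(h/n)^\alpha$$

to $\pi(\mathcal T)$.

In case 2, we have $\tau_{2\lambda}<\tau_\lambda$. The step that arrives at time $\tau_\lambda$ thus has size less than $2\lambda$, and it moves the chain by at most $2k\lambda$. Consequently,

$$U_{2\lambda}(\tau_\lambda-1)\ge u_{2\lambda}-u_\lambda-2k\lambda\ge\sqrt{\lambda\lambda_*},\qquad\underline X(\tau_\lambda-1)\le3h.$$

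For each value $\tau_\lambda=-t$, these inequalities concern only the path up to time $-t-1$. Apply the Markov property at that time, use stationarity, and sum over $t$. By (4.10) and Lemma 4.5(b,c), this $\lambda$ contributes at most

$$Ce^{-c\sqrt{\lambda_*/\lambda}}(h/n)^\alpha\cdot\lambda^{-2}\cdot\lambda.$$

The sum over powers of two is at most $C\lambda_*^{-1}(h/n)^\alpha$. Because $\lambda_*\asymp h$, we obtain $P_i\le Cn^{-1}(h/n)^\beta$.

**Lower bound.** We claim that there is a constant $h_0\ge\max(b_1,3)$ such that

$$P_i\ge\frac ch\,\pi(i-2h\le x_1\le i-h)\quad\text{for integers }h_0\le h\le\min\Big(i,\frac{n-i}{10k}\Big).\tag{4.11}$$

By symmetry, at least a fraction $1/k$ of the probability on the right comes from states with $x_k\ge10h$. Fix such a state $x$. Let $v=\mathbf e_1-\mathbf e_k$ and $\lambda=\lceil\eta_0h\rceil$, where $\eta_0$ is a small constant.

For each integer vector $(z_2,\dots,z_{k-1})\in[0,h/k]^{k-2}$, let $y^z$ be the state with first coordinate $i$ and middle coordinates $x_r+z_r$. For $|l|\le h/4$, one reaches $y^z+lv$ from $x$ by a step in which only community $k$ has movers. Their number lies between $3h/4$ and $4h$. By (4.7), $\mathsf P_{\ge\lambda}(x,y^z+lv)\ge ch^{-k}$.

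Run the chain from $y^z$ for $t\le\lambda/(4k)$ steps. With probability at least $3/4$, all of the variables $G_r$ in these steps are less than $\lambda$. By Lemma 4.5(a), if $\eta_0$ is small and $h_0$ is large, then with probability at least $1/2$ this holds and the displacement stays below $h/4$.

On this event, let $l=i-X_1(t)$. The chain that starts from $y^z+lv$ and uses the same randomness is the translate by $lv$, because $V_1=G_1$ and $V_k=G_k$ along both paths. It ends with first coordinate $i$. Hence

$$\sum_{|l|\le h/4}\mathsf P_{<\lambda}^t\big(y^z+lv,\{y_1=i\}\big)\ge\tfrac12.$$

Summing over $z$ and $t$ in the decomposition $\pi=\sum_{t\ge0}\pi\mathsf P_{\ge\lambda}\mathsf P_{<\lambda}^t$ gives the factor $ch^{-k}\cdot h^{k-2}\cdot h$. This proves (4.11).

If $2h_0\le i\le n/(10k)$, then (4.11) with $h=\lceil i/2\rceil$ gives $P_i\ge cF(\lfloor i/2\rfloor)/i$. If $i<2h_0$, then $P_i\ge cF(h_0)$, because in one step community $1$ can lose all of its nodes and receive exactly $i$ nodes from the largest community. In both cases, Proposition 4.4 gives the required bound.

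If $n/(10k)<i\le(1-\eta)n$, take $h=\lfloor\eta n/(40k)\rfloor$. Then $i-2h\ge n/(20k)$ and $P_i\ge c\min_{i-2h\le i'\le i-h}P_{i'}$. A bounded number of iterations gives $P_i\ge c_{k,\eta}/n$. ∎

### 4.3. Inverse Participation Ratios

Faust et al. measure localization by $\mathrm{IPR}=\sum_iP_i^2$. For the first layer, they proved that $n\cdot\mathrm{IPR}\to(k-1)^2/(2k-3)$. Independent uniform labels give the much larger order $\mathrm{IPR}\asymp n^{-1/2}$ [7, Appendix C].

**Corollary 4.6.** *Let $k\ge2$.*

(a) *Under the hypothesis of Theorem 4.1, $n\cdot\mathrm{IPR}\to(k-1)^2/(2k-3)$.*

(b) *For the unmodified LECS prior, $\mathrm{IPR}\asymp1/n$. However, no subsequence of $x_1/n$ converges in distribution to $\mathrm{Beta}(1,k-1)$.*

(c) *For the unmodified LECS prior with $k=2$, we have $\liminf_nn\cdot\mathrm{IPR}>1$.*

By (a) and (c), for two communities and large $n$, a uniformly random $p$ gives a larger IPR than a fixed $p$. The expectation in [7] that a random $p$ reduces localization thus fails for this measure. The reason is that a random $p$ puts excess mass on extreme sizes.

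*Proof.* Part (a) follows from Theorem 4.1 and convergence of Riemann sums.

In (b), the lower bound on the IPR holds for every distribution. The upper bound follows from Theorem 4.2 because $2\beta_k>-1$. By Proposition 4.4, any subsequential limit assigns mass of order $u^{1+\beta_k}$ to $[0,u]$, and $\beta_k\ne0$.

For (c), because $\beta_2<0$, there is a constant $u>0$ such that $P_i\ge2/(n+1)$ whenever $i+1\le un$. Therefore,

$$(n+1)\,\mathrm{IPR}-1=(n+1)\sum_i\Big(P_i-\frac1{n+1}\Big)^2\ge u-o(1).\qquad∎$$

## 5. Conclusions and Discussion

For every number of communities, the limiting IPR of the LECS prior has the smallest possible order. The uniform prior on the retention probability nevertheless creates a long-run bias. It favors very small communities when $k\le3$ and disfavors them when $k\ge4$. By Theorem 4.1, a fixed $p$ or a $\mathrm{Beta}(a,b)$ prior with $b>2$ removes this power law.

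Some questions remain open. For a uniformly random $p$, our bounds match only up to constants, and we have not shown that $x/n$ has a limiting distribution. For $k\ge3$, we have not determined the order of $P_i$ as $i/n\to1$.

## Appendix A. Proof of Lemma 4.3

Fix $x$, and let $j=|A|$, $S=x_A\ge1$, and $N=S+1$. For $s\notin A$, let $W_s$ and $\overline W_s$ count the destinations in $A$ among the first $V_s$ and the first $G_s$ destinations of community $s$, respectively. Define

$$R_A=\sum_{s\notin A}\mathbb E[f(S+\overline W_s)-f(S+W_s)].$$

*Step 1: Bounds on $R_A$.* We have $\overline W_s\ge W_s$, $S+W_s\le n$, and $\mathbb P(\overline W_s\ge2n)\ge\mathbb P(G\ge2kn)/k$. Hence $R_A\ge cn^{-1}(f(2n)-f(n))\ge cn^{-\alpha}$.

For the upper bound, fix $s$ and let $a=x_s$. Only the event $G_s>a$ contributes. If $a<N$, then concavity and $\phi(z)=O(z^{1/2})$ as $z\to\infty$ bound the term for $s$ by

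$$\sum_{m>a}q(m)\big(f(S+m)-f(S)\big)\le CN^{-\alpha}\Big(1+\log\frac N{a+1}\Big)\le C\mathcal E_{A\cup\{s\}}.$$

Suppose that $a\ge N$. A given part of a uniform weak composition of $m$ into $k-1$ parts is at most $z$ with probability at most $k(z+1)/(m+1)$. Also, $\mathbb P(G_s>a,V_s=m)\le2a^{-2}$. Summing over $m$ gives

$$\mathbb P(G_s>a,\ W_s\le z)\le C\,\frac{z+1}{a^2}\Big(1+\log\frac a{z+1}\Big)\quad\text{for }z<a.$$

By concavity and because $\alpha<2$, the term for $s$ is at most

$$\mathbb E[f(G)-f(a);G>a]+\sum_{z<a}f'(z)\,\mathbb P(G_s>a,W_s\le z)\le Ca^{-\alpha}\le C\mathcal E_{A\cup\{s\}}.$$

*Step 2: Separating the communities.* Let $Z_r$ be the number of nodes of community $r$ that lie in $A$ after the step, and let $z_r=x_r\mathbb 1\{r\in A\}$. We claim that

$$\mathcal Lf(x_A)=\sum_r\mathbb E[f(S+Z_r-z_r)-f(S)]+O(N^{-\alpha-\varepsilon}).\tag{A.1}$$

We use the representation

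$$f(y')-f(y)=\frac1{\Gamma(\alpha)}\int_0^\infty(e^{-ty}-e^{-ty'})\,t^{\beta-1}e^{-t}\,dt.\tag{A.2}$$

Let $a_r=e^{-tz_r}$ and $u_r=\mathbb Ee^{-tZ_r}-a_r$. The $Z_r$ are independent. Up to sign, the error in (A.1) is thus the integral of

$$\sum_{I\subseteq[k],\,|I|\ge2}\ \prod_{r\in I}u_r\prod_{r\notin I}a_r$$

against the weight in (A.2). We have $|u_r|\le\mathbb E\min(1,tG)\le C\min(1,t^{3/4})$.

Let $r_0$ be the largest community in $A$, so that $x_{r_0}\ge cN$ and $a_{r_0}\le e^{-ctN}$. Split according to whether $V_{r_0}\le x_{r_0}/2$, and use (4.7). This gives

$$|u_{r_0}|\le Ce^{-ctN}t^{3/4}+CN^{-2}\min(N,1+1/t)\le Ce^{-ctN}t^{3/4}+CN^{-1-\alpha/2}(1+1/t)^{\alpha/2}.$$

Each product is therefore at most $Ce^{-ctN}t^{3/2}+CN^{-1-\alpha/2}(1+1/t)^{\alpha/2}t^{3/4}$ in absolute value. Both terms are integrable because $\beta>-\frac12$. Their integrals are $O(N^{-\alpha-1/2})$ and $O(N^{-1-\alpha/2})$, which proves (A.1).

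*Step 3: The inflow.* Let $B$ be the weight of $A$ in the Dirichlet vector of a community $s\notin A$. Then $B\sim\mathrm{Beta}(j,k-1-j)$, with $B=1$ if $j=k-1$. Hence

$$\mathbb EB=\frac j{k-1},\qquad\mathbb E[B\log B]=\frac j{k-1}(H_j-H_{k-1}).$$

For $0<z<1$,

$$1-\mathbb E(1-z)^G=\int_0^1\frac{pz\,dp}{1-p+pz}=\frac{z(z-1-\log z)}{(1-z)^2}=z\Big(\log\frac1z-1\Big)+O(z^{3/2}).$$

Taking $z=B(1-e^{-t})$ gives, for all $t>0$,

$$\mathbb E[1-e^{-t\overline W_s}]=\frac{jt}{k-1}\Big(\log\frac1t-1+H_{k-1}-H_j\Big)+O(t^{3/2}).$$

By (A.2),

$$\mathbb E[f(S+\overline W_s)-f(S)]=\frac{jN^{-\alpha}}{k-1}\big[\log N-\psi(1+\beta)-1+H_{k-1}-H_j+O(N^{-1/2})\big].\tag{A.3}$$

*Step 4: The outflow from one community of size $S$.* Let $\omega(v)=\sum_{l\ge1}(l+v)^{-2}$. For $0\le m<N$,

$$\mathbb P(V(S)=m)=q(m)+(1+O(1/N))\,N^{-2}\omega(m/N).$$

Also, $\sum_{m<N}mq(m)=\log N+\gamma-2+O(1/N)$. In particular, for some constant $c_0$,

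$$\mathbb EV(a)=\log(a+1)+c_0+O(1/(a+1)).\tag{A.4}$$

Let $g_1(v)=(\phi(1-v)+v)/v^2$ and $g_2(v)=\phi(1-v)\omega(v)$. Because $f(S-m)-f(S)=N^{-\beta}\phi(1-m/N)$,

$$N^\alpha\,\mathbb E[f(S-V(S))-f(S)]=-\sum_{m<N}mq(m)+\frac1N\sum_{m<N}m^2q(m)\,g_1\Big(\frac mN\Big)+\frac{1+O(1/N)}N\sum_{m<N}g_2\Big(\frac mN\Big).$$

Both functions are smooth on $[0,1)$, with $|g_l(v)|\le C(1+|\phi(1-v)|)$ and $|g_l'(v)|\le C(1-v)^{-\alpha}$. Moreover, $m^2q(m)=1+O(1/(m+1))$. The last two terms therefore equal $\int_0^1g_1$ and $\int_0^1g_2$, with errors $O((\log N+|\phi(1/N)|)/N)=O(N^{-\varepsilon})$.

Integration by parts gives

$$\int_0^1g_1=\int_0^1\frac{u-u^{-\beta}}{1-u}\,du=\psi(1-\beta)+\gamma-1.$$

We have $\omega(1-u)=\sum_{l\ge1}l(\zeta(l+1)-1)u^{l-1}$ and $\int_0^1lu^{l-1}\phi(u)\,du=-1/(l-\beta)$. Hence

$$\int_0^1g_2=-\sum_{l\ge1}\frac{\zeta(l+1)-1}{l-\beta}=\psi(1+\beta)-\psi(1-\beta)-\Lambda(\beta).$$

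Adding the three terms yields

$$\mathbb E[f(S-V(S))-f(S)]=N^{-\alpha}\big[-\log N+1+\psi(1+\beta)-\Lambda(\beta)+O(N^{-\varepsilon})\big].\tag{A.5}$$

For $j=1$, add (A.5) to $k-1$ copies of (A.3). The leading coefficient is $H_{k-1}-1-\Lambda(\beta)$, which vanishes by (4.6). With (A.1), this proves part (a).

*Step 5: Unions of communities.* Let $j\ge2$ and $r\in A$. The number $x_r-Z_r$ of nodes that leave $A$ from community $r$ lies in $[0,V_r]$. Given $V_r$, its mean is $\frac{k-j}{k-1}V_r$. By concavity,

$$\mathbb E[f(S+Z_r-x_r)-f(S)]\ge\frac{k-j}{k-1}\,\mathbb E[f(S-V(x_r))-f(S)].$$

The function $m\mapsto f(S-m)+f'(S)m$ is decreasing, and $V(x_r)$ is stochastically smaller than $V(S)$. Therefore,

$$\mathbb Ef(S-V(x_r))\ge\mathbb Ef(S-V(S))+N^{-\alpha}\big(\mathbb EV(S)-\mathbb EV(x_r)\big).$$

Let $M_A=j^{-1}\sum_{r\in A}(\mathbb EV(S)-\mathbb EV(x_r))$. Combining these inequalities with (A.1), (A.3), (A.5), and (4.6) gives

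$$\mathcal Lf(x_A)+R_A\ge\frac{j(k-j)}{k-1}N^{-\alpha}\big[1-H_j+M_A+O(N^{-\varepsilon})\big].\tag{A.6}$$

Let $a=1+\min_{r\in A}x_r$. By (A.4), $M_A\ge j^{-1}\log(N/a)-C$. We also have $M_A\ge\log j-o(1)$ as $N\to\infty$. For $a\le\sqrt N$, this follows from the preceding bound. For $a>\sqrt N$, it follows from (A.4) and Jensen's inequality.

Because $\log j>H_j-1$ for $j\ge2$, these two bounds make the bracket in (A.6) at least $c(1+\log(N/a))$ for large $N$. This proves part (b). ∎

## Appendix B. Proof of Lemma 4.5

**Part (a).** The largest community has at least $2\lambda$ nodes. Each step thus has size at least $\lambda$ with probability at least $\mathbb P(\lambda\le G\le2\lambda)\ge1/(4\lambda)$, so $\mathbb P_x(\mathcal S_t)\le e^{-t/(4\lambda)}$.

Fix $r$. From a state $y$, let $\tilde D$ be the increment of coordinate $r$ after discarding the movers of every community with $V_s\ge\lambda$. Then $|\tilde D|\le k\lambda$ and $\mathbb E\tilde D^2\le C\lambda$. If $y_r\ge\lambda$, then

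$$\mathbb E\tilde D\le\mathbb E\min(G,\lambda)-\mathbb E[G;G<\lambda]\le1.$$

Let $\Phi(z)=\cosh((z-x_r-\lambda)_+/\lambda)$. We have $0\le\Phi'\le\Phi/\lambda$, $\Phi''\le\Phi/\lambda^2$, and $\Phi'(z)=0$ for $z\le\lambda$. By Taylor's theorem, $\mathbb E\Phi(y_r+\tilde D)\le(1+C/\lambda)\Phi(y_r)$. Hence $e^{-Cs/\lambda}\Phi(X_r(s))\mathbb 1_{\mathcal S_s}$ is a supermartingale.

Because the total size is conserved, a displacement of $u$ requires some coordinate to increase by at least $u/k$. The maximal inequality bounds the probability in (a) by $Ce^{(Ct-u/k)/\lambda}$. A suitable weighted geometric mean of this bound and $e^{-t/(4\lambda)}$ gives the claim.

**Part (b).** Take a union bound over the community $r$ with $V_r\ge\lambda$, and condition on the other communities. The displacement $z$ that community $r$ causes determines its composition of movers, and $V_r=\|z\|$. By (4.7), each nonzero value of $z$ has probability at most $C\|z\|^{-k}$. The line of arrival determines $z'=(z_2,\dots,z_{k-1})$. The sum in (b) is therefore at most

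$$C\sum_{z'\in\mathbb Z^{k-2}}\max(\lambda,\|z'\|)^{-k}\le C\lambda^{-2}.$$

**Part (c).** Allow coordinates $1$ and $k$ to take arbitrary integer values. Define a kernel $\mathsf Q$ in which communities $1$ and $k$ each have $m<\lambda$ movers with weight $q(m)+2/(3\lambda)^2$, whatever their sizes, and all other choices are as in $\mathsf P_{<\lambda}$. By (4.7), $\mathsf P_{<\lambda}(x,y)\le\mathsf Q(x,y)$ when $\underline x\ge3\lambda$. The total mass of $\mathsf Q$ is at most

$$\Big(1-\frac1{\lambda+1}+\frac2{9\lambda}\Big)^2\le1-\frac1{4\lambda}.$$

The kernel $\mathsf Q$ commutes with translation by $v=\mathbf e_1-\mathbf e_k$. Consequently, $\sum_{l\in\mathbb Z}\mathsf Q^t(y+lv,\{x_1=i\})$ equals the total mass of $\mathsf Q^t(y,\cdot)$, which is at most $(1-1/(4\lambda))^t$. Summing over $t$ gives (c). ∎
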